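# Averaging debiased lassos: a proof by one finite union bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Lee, Liu, Sun and Taylor on averaged debiased lasso estimators. Existing proofs rely on a restricted eigenvalue theorem for random designs. We replace that theorem by a union bound over the integer points of an $\ell_1$ sphere and the expansion of one square. The only concentration tool is Chernoff's bound for sums of real random variables. The argument also weakens the sample size condition that the original proof needs.

## 1. Introduction

When a dataset is spread over many machines, the cheapest way to fit a model is to fit it on each machine and average the results once. Zhang, Duchi and Wainwright (2013) showed that this loses little in low dimensions. In high dimensions the local fits are regularized, and their bias survives the averaging. Lee et al. (2015), and concurrently Battey et al. (2018), therefore average *debiased* lassos. Take $N=mn$ samples on $m$ machines, $p$ predictors and $s$ nonzero coefficients. The main result of Lee et al., their Theorem 3.2, bounds the $\ell_\infty$ error of the average by a multiple of
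$$
\Bigl(\frac{\log p}{N}\Bigr)^{1/2}+\frac{s\log p}{n}.
$$

The difficult part of the proof is a lower bound on the sample covariance that holds over a whole cone when $n$ is of order $s\log(ep/s)$. Raskutti, Wainwright and Yu (2010) obtained a bound of this kind for Gaussian designs from a comparison theorem. Lee et al. import the subgaussian version from Rudelson and Zhou (2013). That proof, like the one of Loh and Wainwright (2012), has two stages: it controls all sparse vectors, and then passes to the cone by a convex hull inclusion.

Later, Oliveira (2013) and Lecué and Mendelson (2017) reduced the second stage to a few lines with Maurey's empirical method (Pisier, 1981). Their first stages use a PAC-Bayesian argument and VC theory, respectively. There are also one-stage proofs, which use truncation and Rademacher processes (van de Geer and Muro, 2014) or generic chaining (Liaw et al., 2017). All of these arguments need a probabilistic estimate that is uniform over a continuum of directions.

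We show that the first stage can be deleted. Maurey's random vector takes only finitely many values, and there are few enough of them for a plain union bound. No net, sparse eigenvalue or empirical process is needed, and the whole theorem can be proved from first principles in about two pages. One exponent in the printed hypothesis of Lee et al. is misquoted from Rudelson and Zhou. Remark 3.3 says exactly what we prove under each reading.

## 2. Background on the debiased lasso, and a finite test set

Let $y=X\beta^*+\epsilon$, and write $\|u\|_\Sigma=(u^T\Sigma u)^{1/2}$. The assumptions are those of Lee et al.:

- **(A1)** The rows $x_i$ of $X$ are independent, $\mathbf E\,x_ix_i^T=\Sigma$ is positive definite, and $(\mathbf E|u^Tx_i|^q)^{1/q}\le\sigma_x\sqrt q\,\|u\|_\Sigma$ for all $u\in\mathbf R^p$ and $q\ge1$.
- **(A2)** The support $S$ of $\beta^*$ has at most $s$ elements, where $s\ge1$.
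- **(A3)** The $\epsilon_i$ are independent of each other and of $X$, and $\mathbf E\,e^{t\epsilon_i}\le e^{\sigma_y^2t^2/2}$ for all $t\in\mathbf R$, where $\sigma_y>0$.

Thus $\sigma_x$ bounds the $\psi_2$ norm of $\Sigma^{-1/2}x_i$. If $\sigma_y$ is instead the $\psi_2$ norm of the centered noise, then (A3) holds with a universal multiple of $\sigma_y$ (Vershynin, 2010, Lemma 5.5). Only universal constants change below.

We abbreviate
$$
\mu=\lambda_{\min}(\Sigma),\qquad \kappa=\frac{\lambda_{\max}(\Sigma)}{\mu},\qquad M=\max_j\Sigma_{jj},\qquad \Omega=\max_j(\Sigma^{-1})_{jj},
$$
so that $M\Omega\le M/\mu\le\kappa$. We also set
$$
K=16e\,\sigma_x^2\log(16\sigma_x^2).
$$
Taking $q=2$ in (A1) gives $\sigma_x^2\ge\frac12$. Since $\log(16z)/z$ decreases for $z\ge\frac12$, it follows that $K\le181\sigma_x^4$.

In this section $X$ has $n$ rows, and $\hat\Sigma=\frac1nX^TX$. A *lasso estimator* $\hat\beta$ is any minimizer of $\frac1{2n}\|y-X\beta\|_2^2+\lambda\|\beta\|_1$. Debiasing is due to Zhang and Zhang (2014), van de Geer et al. (2014) and Javanmard and Montanari (2014). The last of these papers defines
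$$
\hat\beta^d=\hat\beta+\tfrac1n\hat\Theta X^T(y-X\hat\beta),
$$
where the $j$-th row of $\hat\Theta$ is a solution, chosen as a function of $X$, of
$$
\text{minimize }\ \theta^T\hat\Sigma\theta\quad\text{subject to }\ \|\hat\Sigma\theta-e_j\|_\infty\le\delta. \tag{2.1}
$$

We use two scalar tail bounds, proved in Appendix A. The first is a form of Bernstein's inequality. A dependence of order $\sigma_x^2\log\sigma_x$ in such inequalities was found by Jeong et al. (2020).

**Lemma 2.1.** *Assume (A1) and (A3). For fixed vectors $u,v,a$, and for $0\le r\le1$ and $t\ge0$,*
$$
\Pr\bigl(|u^T(\hat\Sigma-\Sigma)v|>r\|u\|_\Sigma\|v\|_\Sigma\bigr)\le2e^{-nr^2/(2K)}, \tag{2.2}
$$
$$
\Pr\bigl(|a^T\epsilon|>\sigma_y\|a\|_2\sqrt{2t}\bigr)\le2e^{-t}. \tag{2.3}
$$

For an integer $d\ge2$, our test set is
$$
\mathcal G_d=\{u\in\mathbf Z^p:\|u\|_1=d\}.
$$
Each of its points is the sum of a multiset of $d$ vectors from $\{\pm e_1,\dots,\pm e_p\}$. Hence
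$$
|\mathcal G_d|\le\binom{2p+d-1}{d}\le\Bigl(\frac{e(2p+d)}{d}\Bigr)^d. \tag{2.4}
$$
A quadratic form that is nonnegative on this finite set is nearly nonnegative everywhere.

**Lemma 2.2.** *Let $A$ be a symmetric matrix with $u^TAu\ge0$ for all $u\in\mathcal G_d$. Then*
$$
v^TAv\ge-\frac{\max_jA_{jj}}{d-1}\,\|v\|_1^2\quad\text{for all }v\in\mathbf R^p.
$$

*Proof.* We may assume $\|v\|_1=1$. Draw $d$ independent vectors, each equal to $\operatorname{sign}(v_j)e_j$ with probability $|v_j|$, and let $U$ be their sum. No two draws cancel, so $U\in\mathcal G_d$. Each draw has mean $v$, so
$$
0\le\mathbf E\,U^TAU=d\sum_j|v_j|A_{jj}+d(d-1)\,v^TAv.\qquad\square
$$

This computation is the one in Lemma 2.7 of Lecué and Mendelson (2017), and the conclusion is that of Oliveira's transfer principle. Those authors assume nonnegativity on all $d$-sparse vectors. We assume it only on $\mathcal G_d$, where (2.2) can verify it point by point.

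The usual basic inequality for the lasso (Bickel, Ritov and Tsybakov, 2009) now gives an error bound under finitely many conditions on the design. From here on,
$$
d=1+\lceil 64sM/\mu\rceil .
$$

**Lemma 2.3.** *Assume (A2). Suppose that $\lambda>0$, that $\frac1n\|X^T\epsilon\|_\infty\le\frac\lambda2$, and that*
$$
|u^T(\hat\Sigma-\Sigma)u|\le\tfrac12u^T\Sigma u\quad\text{for all }u\in\mathcal G_d. \tag{2.5}
$$
*Then $\|\hat\beta-\beta^*\|_1\le64s\lambda/\mu$.*

*Proof.* Let $\Delta=\hat\beta-\beta^*$. Comparing the lasso objective at $\hat\beta$ and at $\beta^*$ gives
$$
\tfrac12\Delta^T\hat\Sigma\Delta\le\tfrac1n\epsilon^TX\Delta+\lambda(\|\beta^*\|_1-\|\hat\beta\|_1)\le\tfrac\lambda2\|\Delta\|_1+\lambda(2\|\Delta_S\|_1-\|\Delta\|_1).
$$
Since $\|\Delta_S\|_1\le\sqrt s\|\Delta\|_2$, this implies
$$
\Delta^T\hat\Sigma\Delta+\lambda\|\Delta\|_1\le4\lambda\sqrt s\,\|\Delta\|_2. \tag{2.6}
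$$
In particular, $\|\Delta\|_1\le4\sqrt s\|\Delta\|_2$.

By (2.5), Lemma 2.2 applies to $A=\hat\Sigma-\frac12\Sigma$. Taking $u=de_j$ in (2.5) shows that $A_{jj}\le M$. Therefore
$$
\Delta^T\hat\Sigma\Delta\ge\frac\mu2\|\Delta\|_2^2-\frac{16sM}{d-1}\|\Delta\|_2^2\ge\frac\mu4\|\Delta\|_2^2 .
$$
With (2.6), this gives $\|\Delta\|_2\le16\sqrt s\lambda/\mu$, and so $\|\Delta\|_1\le64s\lambda/\mu$. $\square$

## 3. Averaging the local estimators

Now let machine $k\in[m]$ hold $n$ of the $N=mn$ samples, written $(X_k,y_k)$. It forms $\hat\Sigma_k$, $\hat\beta_k$, $\hat\Theta_k$ and $\hat\beta^d_k$ as in Section 2, and the final estimator is
$$
\bar\beta=\frac1m\sum_{k=1}^m\hat\beta_k^d .
$$
With $\hat M=\max_{j,k}(\hat\Sigma_k)_{jj}$, the tuning parameters of Lee et al. are
$$
\lambda=\sigma_y\Bigl(\frac{3\hat M\log p}{c_2n}\Bigr)^{1/2},\qquad
\delta=\frac8{\sqrt{c_1}}\sqrt\kappa\,\sigma_x^2\Bigl(\frac{\log p}n\Bigr)^{1/2}. \tag{3.1}
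$$
In their paper, $c_1$ and $c_2$ are unspecified universal constants from tail bounds, which remain valid if the constants are lowered. Here any $0<c_1\le\frac1{23}$ and $0<c_2\le\frac18$ will do.

**Theorem 3.1.** *Assume (A1)–(A3), $m<p$, and*
$$
n\ge8K\Bigl(d\log\frac{e(2p+d)}d+2\log p\Bigr). \tag{3.2}
$$
*Choose $\lambda$ and $\delta$ by (3.1). With probability at least $1-8/p$, all the programs (2.1) are feasible and*
$$
\|\bar\beta-\beta^*\|_\infty\le\sigma_y\Bigl(\frac{8\,\Omega\log p}N\Bigr)^{1/2}+\frac{1100}{\sqrt{c_1c_2}}\,\frac{\sqrt{\kappa M}}{\mu}\,\sigma_x^2\sigma_y\frac{s\log p}n. \tag{3.3}
$$

*Proof.* We use the same decomposition as Lee et al. Since $y_k=X_k\beta^*+\epsilon_k$,
$$
\bar\beta-\beta^*=\frac1N\sum_{k=1}^m\hat\Theta_kX_k^T\epsilon_k+\frac1m\sum_{k=1}^m(I-\hat\Theta_k\hat\Sigma_k)(\hat\beta_k-\beta^*). \tag{3.4}
$$
We apply Lemma 2.1 to four finite lists. Each list contributes at most $2/p$ to the failure probability. The first two concern the design.

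1. Apply (2.2) on every machine with $r=\frac12$ and $u=v\in\mathcal G_d$. By (2.4) and (3.2), the failure probability is at most $2m|\mathcal G_d|e^{-n/(8K)}\le2/p$. Otherwise every $\hat\Sigma_k$ satisfies (2.5). In particular, $\frac12M\le\hat M\le\frac32M$.

2. Let $w_j=\Sigma^{-1}e_j$, so that $\|w_j\|_\Sigma^2\le\Omega$. Apply (2.2) on every machine to the pairs $(e_l,w_j)$ and $(w_j,w_j)$ for $j,l\in[p]$, with $r=(8K\log p/n)^{1/2}\le1$. The failure probability is at most $2m(p^2+p)p^{-4}\le2/p$. Otherwise, for all $j$ and $k$,
$$
\|\hat\Sigma_kw_j-e_j\|_\infty\le r\sqrt{M\Omega}\le\delta,\qquad w_j^T\hat\Sigma_kw_j\le2\Omega,
$$
where we used $M\Omega\le\kappa$ and $K\le181\sigma_x^4\le8\sigma_x^4/c_1$. Thus $w_j$ is feasible for (2.1), and optimality gives $(\hat\Theta_k\hat\Sigma_k\hat\Theta_k^T)_{jj}\le2\Omega$.

Condition on a design with these properties. This fixes $\lambda>0$ and the matrices $\hat\Theta_k$. The other two lists concern the noise.

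3. Each of the $mp$ entries of the vectors $\frac1nX_k^T\epsilon_k$ has the form $a^T\epsilon$ with $\|a\|_2^2\le\hat M/n$. Apply (2.3) with $t=3\log p$. Outside an event of probability at most $2/p$, all these entries are bounded in absolute value by $\sigma_y(6\hat M\log p/n)^{1/2}\le\lambda/2$.

4. Entry $j$ of the first term of (3.4) has the form $a^T\epsilon$ with
$$
\|a\|_2^2=\frac n{N^2}\sum_{k=1}^m(\hat\Theta_k\hat\Sigma_k\hat\Theta_k^T)_{jj}\le\frac{2\Omega}N .
$$
Apply (2.3) with $t=2\log p$. Outside an event of probability at most $2/p$, all $p$ entries are bounded in absolute value by the first term of (3.3).

It remains to bound the second term of (3.4). The entries of $I-\hat\Theta_k\hat\Sigma_k$ are at most $\delta$ in absolute value, by the constraint in (2.1). By items 1 and 3, Lemma 2.3 applies on every machine. So this term has $\ell_\infty$ norm at most $64s\lambda\delta/\mu$. Substituting (3.1) and $\hat M\le\frac32M$ gives the second term of (3.3), because $512\sqrt{9/2}<1100$. $\square$

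Appendix B checks that the sample size condition of Lee et al. implies (3.2). This gives their Theorem 3.2, with failure probability $8/p$ in place of $(8+e)/p$.

**Corollary 3.2.** *Assume (A1)–(A3), $m<p$ and $p>\tilde s:=s+25920\kappa s$. Choose $\lambda$ and $\delta$ by (3.1), and suppose that*
$$
n>\max\Bigl\{4000\,\tilde s\,\sigma_x^4\log\frac{60\sqrt2\,ep}{\tilde s},\ 8000\,\sigma_x^4\log p\Bigr\}. \tag{3.5}
$$
*Then (3.3) holds with probability at least $1-8/p$. If $\sigma_x\le10^{200}$, the same is true with $\sigma_x^2$ in place of $\sigma_x^4$ in the first entry of (3.5).*

**Remark 3.3.** Lee et al. print $\sigma_x^2$ in the first entry of (3.5). They take that entry directly from Rudelson and Zhou (2013), whose condition has the fourth power of the subgaussian constant (Theorem 1.6 of the arXiv version). So (3.5) is the condition that the original proof supports, and Corollary 3.2 proves the theorem under it for every $\sigma_x$. The corollary also covers the condition exactly as printed when $\sigma_x\le10^{200}$. For larger $\sigma_x$, neither their argument nor ours establishes the printed version. Their third lower bound on $n$ is not needed.

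The rates for the thresholded estimator follow as in their paper.

**Corollary 3.4.** *Suppose (3.3) holds, and let $t$ exceed its right side. Let $\tilde\beta$ be obtained from $\bar\beta$ by hard or soft thresholding at $t$. Then $\|\tilde\beta-\beta^*\|_q\le2s^{1/q}t$ for $1\le q\le\infty$.*

*Proof.* Off $S$ we have $|\bar\beta_j|<t$, so $\tilde\beta_j=0$. On $S$, thresholding moves each entry by at most $t$, so $|\tilde\beta_j-\beta_j^*|\le2t$. $\square$

Regard $\sigma_x$, $\sigma_y$ and the extreme eigenvalues of $\Sigma$ as constants. When $m\lesssim n/(s^2\log p)$, we may take $t$ of order $(\log p/N)^{1/2}$. The $\ell_q$ error is then of order $s^{1/q}(\log p/N)^{1/2}$, which is the centralized rate.

## 4. Summary and discussion

The proof uses one fact about the random design: finitely many scalar averages are close to their means. Lemma 2.2 then supplies the curvature that the lasso needs. Compared with the route of Oliveira or of Lecué and Mendelson, the uniform theorem on sparse vectors is replaced by the count (2.4), and nothing else is added. Compared with a net argument, there is no volumetric covering, no approximation error to absorb and no convex hull inclusion.

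The ingredients have precedents. Bomze and de Klerk (2002) and Nesterov (2003) compare the minimum of a quadratic form on the simplex with its minimum on a rational grid; see also de Klerk, Laurent and Sun (2013). Lemma 2.2 is a signed form of their bound. Bellec (2017) maximizes over the finite set of Maurey averages to bound Gaussian widths, and Livshyts (2018) uses random rounding to a lattice to study smallest singular values. Our contribution is the observation that the grid bound, applied to the indefinite matrix $\hat\Sigma-\frac12\Sigma$, removes the need for a sparse eigenvalue theorem. We do not know of an earlier proof that takes this shortcut.

## Appendix A. Proof of Lemma 2.1

By (A3), $\mathbf E\,e^{ha^T\epsilon}\le e^{h^2\sigma_y^2\|a\|_2^2/2}$ for all $h$. Chernoff's bound gives (2.3).

For (2.2), we may assume $\|u\|_\Sigma=\|v\|_\Sigma=1$. Fix a row $x$ and put
$$
W=(u^Tx)(v^Tx),\qquad Y=\tfrac12\bigl((u^Tx)^2+(v^Tx)^2\bigr).
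$$
Then $|W|\le Y$ and $\mathbf EY=1$. Let $b=4e\sigma_x^2$ and $L=\log(16\sigma_x^2)>1$, so that $K=4bL$. By (A1) and convexity, $\mathbf EY^q\le(2q\sigma_x^2)^q\le q!\,(b/2)^q$ for integers $q\ge1$. Hence $\mathbf E\,e^{Y/b}\le2$.

We use the inequality $z\le(c/e)e^{z/c}$ twice. With $c=2b$, it gives
$$
\mathbf E\,Ye^{Y/(2b)}\le4b/e=e^L .
$$
Jensen's inequality for the probability measure $Y\,d\Pr$ and the concave function $z^{1/L}$ turns this into $\mathbf E\,Ye^{2Y/K}\le e$. With $c=K$, we then get $\mathbf E\,Y^2e^{Y/K}\le K$.

Since $e^z\le1+z+\frac12z^2e^{|z|}$, for $|h|\le1/K$ we have
$$
\mathbf E\,e^{hW}\le1+h\,\mathbf EW+\tfrac12Kh^2\le e^{h\mathbf EW+Kh^2/2}.
$$
Multiplying over the $n$ independent rows and applying Chernoff's bound with $h=\pm r/K$ gives (2.2). $\square$

## Appendix B. Proof of Corollary 3.2

We verify (3.2). Let $\Lambda=\log(60\sqrt2\,ep/\tilde s)$. We have $d\le66\kappa s\le\tilde s/392<p$, and $z\log(3ep/z)$ increases on $(0,3p]$. Hence
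$$
d\log\frac{e(2p+d)}d\le d\log\frac{3ep}d\le\frac{\tilde s}{392}\log\frac{1176\,ep}{\tilde s}\le\frac{\tilde s\Lambda}{196}.
$$
The right side of (3.2) is therefore at most $K\tilde s\Lambda/24+16K\log p$. The second summand is below $n/2$, because $K\le181\sigma_x^4$ and $n>8000\sigma_x^4\log p$. So it suffices that $n\ge K\tilde s\Lambda/12$.

This always follows from $n>4000\tilde s\sigma_x^4\Lambda$. It also follows from $n>4000\tilde s\sigma_x^2\Lambda$ when $16e\log(16\sigma_x^2)\le48000$, which holds for $\sigma_x\le10^{200}$. $\square$
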